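# LOCAL PARAMETRIC SUPERLINEAR CONVERGENCE OF A TRUNCATED AUGMENTED LAGRANGIAN METHOD WITH NO UPPER BOUND ON THE PENALTY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An augmented Lagrangian algorithm is studied in which the multiplier is confined, inside the Lagrangian, to a compact convex set. The penalty may be any closed convex function that vanishes at the origin and is at least $\frac{\alpha}{2}\|\cdot\|^2$, and it may be changed freely at each iteration. The set is assumed to have a Lagrange multiplier in its interior and to contain no multiplier at which second order sufficiency fails. Any small convex compact neighborhood of one second order sufficient multiplier qualifies.

For large but finite $\alpha$, the distance to the solution and its multiplier set after $i$ iterations is shown to be $O((c/\alpha)^i)$, whichever stationary points of the subproblems are taken in a fixed neighborhood of the solution. The constant $c$ and the neighborhood are independent of the penalties. No constraint qualification or strict complementarity is needed.

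The truncation cannot be omitted in general. It can be omitted under the Mangasarian-Fromovitz condition if all multipliers are second order sufficient. Mangasarian's 1975 convergence theorem follows, without its linear independence hypothesis.

*Mathematics subject classifications.* Primary 90C30; Secondary 65K05.

---

This paper concerns the local solution of the problem

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le 0 \tag{1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$. Let $L_0(x,u)=f(x)+ug(x)$. Juxtaposed vectors denote scalar products, gradients are rows, $\nabla_1$ is the gradient in $x$, and $\|\ \|$ is the Euclidean norm. The Karush-Kuhn-Tucker conditions for (1) are

$$\nabla_1L_0(x,u)=0,\quad ug(x)=0,\quad g(x)\le0,\quad u\ge0 . \tag{2}$$

The method of multipliers, introduced in 1969 by Hestenes and Powell [11,20], solves (2) through unconstrained problems in $x$. In Rockafellar's form for inequalities [22] one minimizes

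$$f(x)+\max_{v\ge0}\Big[vg(x)-\frac1{2\alpha}\|v-u\|^2\Big] \tag{3}$$

and replaces $u$ by the maximizer $v=(u+\alpha g(x))_+$. In 1975 Mangasarian [17] placed this method in the family

$$\begin{aligned}&\nabla f(x^{i+1})+\sum_j\phi(t_j+y^i_j)_+\nabla g_j(x^{i+1})=0,\qquad t_j=\alpha g_j(x^{i+1}),\\ &y_j^{i+1}=y_j^i+\alpha\big[\theta(|t_j+y_j^i|)-\theta(-t_j)-\theta(y_j^i)\big],\end{aligned} \tag{4}$$

where $\theta$ and $\phi$ are increasing and $u_j=\phi(y_j)$. His Theorem 8 gives the *parametrically superlinear* rate

$$\|x^i-\bar x,\ y^i-\bar y\|\le(c/\alpha)^i\quad\text{for all large } i. \tag{5}$$

It assumes linearly independent active gradients, strict complementarity, second order sufficiency, uniquely solvable subproblems and a normalization of $\theta$.

In 2012 Fernández and Solodov [5] showed that second order sufficiency alone gives local convergence for (3). Related theorems cover noncritical multipliers [14] and composite problems [9,10,23]. These results use a quadratic penalty with a single parameter. Those of [5,9,10,14] also require each new primal-dual iterate to lie within a multiple of the current residual from the previous one.

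Other penalties have been analyzed under stronger hypotheses. Separate parameters are treated under regularity of the constraints in [1,4,20]. For convex problems, nonquadratic penalties are treated in [16] and changing weights in [25]. The obstacle in the degenerate nonconvex case is that a steep penalty can drive the multipliers far along the multiplier set. Example 7 shows that this can destroy linear convergence.

We shall obtain the rate $c/\alpha$ with no upper bound on the penalty. A *penalty of modulus* $\alpha$ is a closed convex function $\Pi:R^m\to R\cup\{+\infty\}$ such that

$$\Pi(0)=0,\qquad \Pi(q)\ge\frac\alpha2\|q\|^2 . \tag{6}$$

Its conjugate satisfies $0\le\Pi^*(w)\le\|w\|^2/2\alpha$. Given a compact convex set $C\subset R^m$, put $B=\{v\in C\mid v\ge0\}$ and define the *truncated augmented Lagrangian*

$$L(x,u,\Pi)=f(x)+\max_{v\in B}\big[vg(x)-\Pi^*(v-u)\big]. \tag{7}$$

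Let $V(x,u,\Pi)$ be the set of maximizers in (7).

### 1 ALGORITHM

Given $u^i\in B$:

Step 1: Choose a penalty $\Pi_i$ of modulus $\alpha_i$ and a tolerance $\varepsilon_i\ge0$.

Step 2: Find $x^{i+1}$ and $u^{i+1}\in V(x^{i+1},u^i,\Pi_i)$ with $\|\nabla_1L_0(x^{i+1},u^{i+1})\|\le\varepsilon_i$.

If $\Pi$ is finite and differentiable, then $V$ is a single point $v$ and $\nabla_1L=\nabla_1L_0(x,v)$. Step 2 is then an unconstrained problem in $n$ variables.

We call $\Pi$ *separable* if $\Pi(q)=\sum\Pi_j(q_j)$ with each $\Pi_j$ finite, differentiable and zero at $0$. If in addition $C$ is a box, then $B$ is a product of intervals $B_j$ and

$$v_j=\text{the point of } B_j \text{ nearest to } u_j+\Pi_j'(g_j(x)). \tag{8}$$

By concavity, a maximizer interior to $C$ is also a maximizer over all $v\ge0$. The truncation has no effect on such a step.

Bounding the multipliers within the subproblem is an old device. It appears in the boxstep method [18], in multiplier methods for exact penalty functions [3], and in elastic subproblems [6]. For the penalty of (3) and a box $C$, Algorithm 1 is an instance of the method analyzed in [9]. What is new here, as far as we know, is that the device gives one rate for all penalties (6). Under Assumption 2 below we establish these properties:

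(a) The error is reduced by the factor $c/\alpha$ at each exact iteration, where $c$ is independent of the penalties.

(b) The penalties need not be quadratic, separable or differentiable. No relation between their parameters, or between successive penalties, is required.

(c) Any approximate stationary point in a fixed ball about the solution may be used, and such points exist.

From now on $\bar x$ is feasible, and $f$ and $g$ are continuously differentiable near $\bar x$ and twice differentiable at $\bar x$. We write

$$h=x-\bar x,\qquad G=\nabla g(\bar x),\qquad H(u)=\nabla_{11}L_0(\bar x,u),$$

and $G_j$ denotes the $j$th row of $G$. The active and inactive index sets are $I$ and $J$. Let $U$ be the set of $u$ for which $(\bar x,u)$ satisfies (2), and let $d(u)$ be the distance from $u$ to $U$. Let $P$ be the set of $j$ such that $u_j>0$ for some $u\in U$. The critical cone is

$$Z=\{z\mid\nabla f(\bar x)z\le0,\ G_jz\le0\text{ for }j\in I\}.$$

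For any $u\in U$, it consists of those $z$ with $G_jz\le0$ on $I$ and $G_jz=0$ wherever $u_j>0$. The second order sufficient multipliers form the set

$$U^+=\{u\in U\mid zH(u)z>0\text{ for all nonzero }z\in Z\},$$

which is relatively open in $U$.

### 2 ASSUMPTION

There are $\bar u\in U$, $\rho>0$ and a compact set $W$ such that

$$\{u\mid\|u-\bar u\|\le\rho\}\subset C\subset W,\qquad U\cap W\subset U^+ .$$

For a local result this asks nothing of the problem beyond $\bar u\in U^+$. Indeed, for small $\rho$ let $W$ be the ball of radius $(1+2\sqrt m)\rho$ about $\bar u$. Whenever $\|u^0-\bar u\|\le\rho$, the cube $C$ with center $u^0$ and half side $2\rho$ then qualifies.

Let $R$ be the diameter of $W$. The letter $K$ denotes constants that depend only on $f,g,\bar x,\bar u,\rho$ and $W$. For small $h$ and $v\in W$ we have $g_j(x)\le-\gamma$ on $J$, for some $\gamma>0$, and

$$\|\nabla_1L_0(x,v)-\nabla_1L_0(\bar x,v)\|\le K\|h\|,\qquad\|g(x)-g(\bar x)-Gh\|\le K\|h\|^2. \tag{9}$$

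Hoffman's theorem [13] states that the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual. Applied to $U$, together with (9), it gives

$$d(v)\le K\Big(\|\nabla_1L_0(x,v)\|+\|h\|+\sum_{j\in J}v_j\Big)\qquad\text{for } v\in W,\ v\ge0. \tag{10}$$

We first need the error bound of Hager and Gowda [7], in a form that is uniform on $W$. We include a proof for completeness.

### 3 LEMMA

Let Assumption 2 hold. There are $\delta_1>0$ and $K$ such that

$$\|h\|+d(v)\le K\big(\|\nabla_1L_0(x,v)\|+\|p\|\big)$$

whenever $\|h\|\le\delta_1$, $v\in W$, $v\ge0$, $g(x)\le p$ and $v(g(x)-p)=0$.

**Proof**

If $v_j>0$ for some $j\in J$, then $\|p\|\ge\gamma$, while the left side is bounded. So we may suppose that $v$ vanishes on $J$. By (10) it then suffices to bound $\|h\|$.

If no bound holds, there are such triples $(x^k,v^k,p^k)$ with $0\ne h^k\to0$ and

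$$\|\nabla_1L_0(x^k,v^k)\|+\|p^k\|=o(\|h^k\|).$$

Pass to a subsequence on which $h^k/\|h^k\|\to z$, $v^k\to v^*$, and the support $S\subset I$ of $v^k$ is fixed. By (10), $v^*\in U\cap W$.

The conditions on $p^k$ give $G_jz\le0$ on $I$ and $G_jz=0$ on $S$. Since $S$ contains the support of $v^*$, we have $z\in Z$ and

$$\nabla_1L_0(\bar x,v^k)z=(v^k-v^*)Gz=0 .$$

Hence $\nabla_1L_0(x^k,v^k)z=zH(v^*)h^k+o(\|h^k\|)$. Division by $\|h^k\|$ yields $zH(v^*)z=0$, which contradicts $v^*\in U^+$. $\square$

The next lemma is the principal step. It estimates the new error without estimating the change $v-u$ of the multiplier, which need not be small. Inequality (14) in its proof plays the part of the hypomonotonicity used by Pennanen [19].

### 4 LEMMA

Let Assumption 2 hold. There are positive $\delta,\bar\alpha,c$, depending only on $f,g,\bar x,\bar u,\rho,W$, with the following property. Let $\alpha\ge\bar\alpha$, $\|h\|\le\delta$ and $u,v\in B$, and let $q\in R^m$ satisfy

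$$(v'-v)(g(x)-q)\le0\quad\text{for all }v'\in B, \tag{11}$$

$$(v-u)q\ge\frac\alpha2\|q\|^2. \tag{12}$$

Then, with $\varepsilon=\|\nabla_1L_0(x,v)\|$,

$$\|q\|+\|h\|+d(v)\le c\Big(\frac{d(u)}\alpha+\varepsilon\Big). \tag{13}$$

If $\varepsilon=0$, then also $d(v)\le c\|h\|$.

**Proof**

For $\hat u\in U\cap W$ we have $(v-\hat u)g(\bar x)\le0$ and $(v-\hat u)G=\nabla_1L_0(\bar x,v)$. So (9) gives

$$(v-\hat u)g(x)\le K(\varepsilon+\|h\|)\|h\|. \tag{14}$$

*The effect of the truncation.* By (11), $g(x)-q$ is normal to $B$ at $v$. The interior of $C$ meets the nonnegative orthant, so the normal cone of $B$ is the sum of those of $C$ and the orthant [21, Corollary 23.8.1]. Thus

$$g(x)-q=b+s,\qquad b\text{ normal to }C\text{ at }v,\quad s\le0,\quad vs=0 .$$

Since $C$ contains the ball of radius $\rho$ about $\bar u$, we have $\rho\|b\|\le(v-\bar u)b$. Also $(v-\bar u)s=-\bar us\ge0$. Hence by (14)

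$$\rho\|b\|\le(v-\bar u)(g(x)-q)\le K(\varepsilon+\|h\|)\|h\|+R\|q\| .$$

Lemma 3 applies with $p=q+b$ and gives

$$\|h\|+d(v)+\|p\|\le K\big(\varepsilon+\|q\|+\delta\varepsilon+\delta\|h\|\big).$$

Choose $\delta\le\min\{\delta_1,1\}$ with $K\delta\le\frac12$. Then

$$\|h\|+d(v)+\|p\|\le K(\varepsilon+\|q\|). \tag{15}$$

*A comparison multiplier.* We claim that for every $u\in B$ there is $\hat u\in U\cap B$ with

$$\|u-\hat u\|\le(1+R/\rho)\,d(u). \tag{16}$$

This is clear if $d=d(u)$ is zero. Otherwise let $u'$ be the point of $U$ nearest to $u$, put $t=d/(d+\rho)$, and set

$$\hat u=(1-t)u'+t\bar u=(1-t)u+t\Big(\bar u+\frac\rho d(u'-u)\Big).$$

The first expression lies in $U$ and the second in $C$. Moreover $\|\hat u-u\|\le(1-t)d+tR$, which proves (16).

*The size of $q$.* By (11) with $v'=\hat u$ we have $(v-\hat u)q\le(v-\hat u)g(x)$. Using (12) and then (14), (15) and (16), we obtain

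$$\frac\alpha2\|q\|^2\le(v-\hat u)g(x)+(\hat u-u)q\le K\big(\varepsilon^2+\|q\|^2+d(u)\|q\|\big).$$

For $\alpha\ge4K$ this implies $\frac\alpha4\|q\|^2\le K\varepsilon^2+Kd(u)\|q\|$, and therefore

$$\|q\|\le4Kd(u)/\alpha+\varepsilon .$$

Together with (15) this proves (13).

Finally let $\varepsilon=0$. Since $d(u)\le R$, (15) gives $\|p\|\le KR/\alpha$, which is less than $\gamma$ if $\bar\alpha$ is large. Then $v$ vanishes on $J$, and (10) gives $d(v)\le K\|h\|$. $\square$

We can now establish properties (a), (b) and (c).

### 5 THEOREM

(Parametric superlinear convergence for all penalties) Let Assumption 2 hold. For every sufficiently small $\delta>0$ there are $c\ge1$ and $\bar\alpha\ge4c$, depending only on $\delta,f,g,\bar x,\bar u,\rho,W$, for which the following is true. Let $N=\{x\mid\|x-\bar x\|\le\delta\}$. In Algorithm 1 take any $u^0\in B$, any penalties of moduli $\alpha_i\ge\bar\alpha$ and any tolerances.

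(i) Every minimizer of $L(\cdot,u^i,\Pi_i)$ over $N$ is interior to $N$. With a suitable $u^{i+1}$ it satisfies Step 2 with zero tolerance.

(ii) Every outcome of Step 2 with $x^{i+1}\in N$ satisfies

$$\|x^{i+1}-\bar x\|+d(u^{i+1})\le c\Big(\frac{d(u^i)}{\alpha_i}+\varepsilon_i\Big). \tag{17}$$

(iii) Suppose that all $x^i\in N$ and all $\alpha_i\ge\alpha\ge\bar\alpha$. If all $\varepsilon_i=0$, then for $i\ge1$

$$\|x^i-\bar x\|+d(u^i)\le\Big(\frac c\alpha\Big)^id(u^0),\qquad\|x^{i+1}-\bar x\|\le\frac{c^2}\alpha\|x^i-\bar x\|. \tag{18}$$

If instead $\varepsilon_i\le\alpha^{-i-1}$, then for $i\ge1$

$$\|x^i-\bar x\|+d(u^i)\le D\Big(\frac{2c}\alpha\Big)^i,\qquad D=\max\{1,d(u^0)\}. \tag{19}$$

**Proof**

Let $v\in V(x,u,\Pi)$, where $\Pi$ has modulus $\alpha$. Because $\Pi^*$ is finite and convex, optimality of $v$ in (7) yields $q\in\partial\Pi^*(v-u)$ satisfying (11). Then $v-u\in\partial\Pi(q)$, so that

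$$(v-u)q\ge\Pi(q)-\Pi(0)\ge\frac\alpha2\|q\|^2 .$$

Lemma 4 now gives (ii). The first inequality of (18), and (19), follow by induction. The second inequality of (18) follows from (17) and the bound $d(u^i)\le c\|x^i-\bar x\|$ of Lemma 4.

For (i) we use an exact penalty argument of the kind in [8]. Put

$$B_0=\{v\ge0\mid\|v-\bar u\|\le\rho\},\qquad E(x)=\max_{v\in B_0}L_0(x,v).$$

We claim that $E(x)>f(\bar x)$ for all small $h\ne0$. Otherwise $E(x^k)\le f(\bar x)$ along a sequence with $0\ne h^k\to0$ and $h^k/\|h^k\|\to z$.

For each $v\in B_0$ that vanishes on $J$, a first order expansion of $L_0(x^k,v)$ gives $(v-\bar u)Gz\le0$. Varying one component of $v$ at a time, we find that $G_jz\le0$ on $I$, with equality where $\bar u_j>0$. So $z\in Z$. A second order expansion of $L_0(x^k,\bar u)$ gives $zH(\bar u)z\le0$, a contradiction.

Hence for small $\delta$ there is $\eta>0$ such that $E\ge f(\bar x)+\eta$ on the boundary of $N$. If $u\in B$ and $\alpha>R^2/2\eta$, the bounds on $\Pi^*$ show that on this boundary

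$$L(x,u,\Pi)\ge E(x)-\frac{R^2}{2\alpha}>f(\bar x)\ge L(\bar x,u,\Pi).$$

So the continuous function $L(\cdot,u,\Pi)$ attains its minimum over $N$ only at interior points.

At such a point its directional derivative in any direction $z$ is nonnegative. This derivative equals $\max_{v\in V}\nabla_1L_0(x,v)z$, where $V=V(x,u,\Pi)$ is compact and convex. By separation, $\nabla_1L_0(x,v)=0$ for some $v\in V$. $\square$

### REMARKS

(a) One may take $\Pi_i(q)=\frac12qA_iq$ for any symmetric matrices $A_i$ whose eigenvalues are at least $\alpha$. Their condition numbers may grow arbitrarily fast.

(b) The starting multiplier may lie anywhere in $B$. If $U=U^+$, as for a convex program whose objective has a positive definite Hessian at $\bar x$, then $C$ may be as large as we please.

(c) The theorem bounds the distance from $u^i$ to $U$. Convergence to a single multiplier is taken up in Corollary 10 and Theorem 11.

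We show next that the second order part of Assumption 2 is necessary for (17). The argument is the familiar one by which a critical multiplier defeats an error bound [15].

### 6 THEOREM

Let $C$ be compact and convex, with a point of $U^+$ in its interior. Suppose that for some $\delta,\bar\alpha,c$, conclusion (ii) of Theorem 5 holds for all $u^0\in B$, all tolerances and all penalties $\frac\alpha2\|\cdot\|^2$ with $\alpha\ge\bar\alpha$. Then $U\cap C\subset U^+$.

**Proof**

Suppose not. The minimum of $zH(u)z$ over unit vectors $z\in Z$ is continuous in $u$, so it vanishes at some point $u^*$ of the convex set $U\cap C$. A unit vector $z$ attaining it minimizes $zH(u^*)z$ over

$$Z=\{z\mid G_jz=0\text{ on }P,\ G_jz\le0\text{ on }I\setminus P\}.$$

Hence $zH(u^*)+\nu G=0$ for some $\nu$ that vanishes on $J$ and satisfies $\nu_j\ge0$ and $\nu_jG_jz=0$ on $I\setminus P$.

By convexity there are points $\tilde u\in U$ arbitrarily near $u^*$ that are interior to $C$ and positive on $P$. Fix such a point, and fix $\alpha\ge\bar\alpha$. For small $t>0$ put $u^0=\tilde u+t\nu\in B$ and $x=\bar x+tz$.

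Then $v=(u^0+\alpha g(x))_+=u^0+O(t^2)$. This point lies in $C$, so it is the maximizer in (7). Moreover

$$d(u^0)\le t\|\nu\|,\qquad \nabla_1L_0(x,v)=tz\big(H(\tilde u)-H(u^*)\big)+o(t).$$

Apply (17) with $\varepsilon_0=\|\nabla_1L_0(x,v)\|$, divide by $t$ and let $t\to0$. We obtain

$$1\le c\big(\|\nu\|/\alpha+\|H(\tilde u)-H(u^*)\|\big),$$

which is false for large $\alpha$ and $\tilde u$ near $u^*$. $\square$

The truncation is needed as well, even for a convex problem whose subproblems are solved exactly.

### 7 EXAMPLE

Let $n=1$, $f(x)=\frac12x^2-x$ and $g(x)=(x,x^2)$. Then $\bar x=0$ and $U=U^+=\{(1,p)\mid p\ge0\}$. Start from $u^0=(1+e,p_0)$ with $0<e\le1$ and $p_0\ge0$, and let $\alpha\ge1+2p_0$. For $i\ge1$ define

$$x^i=\frac{-2e}{\alpha(i+1)(i+2)},\qquad p_i=\frac{\alpha(i+1)-1}2,\qquad u^i=\Big(1+\frac{2e}{i+2},\ p_i\Big).$$

Take $\Pi_i(q)=\frac12(\alpha q_1^2+\beta_iq_2^2)$, where $\beta_i=(p_{i+1}-p_i)/(x^{i+1})^2\ge\alpha$. Substitution gives

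$$u_1^{i+1}=u_1^i+\alpha x^{i+1},\qquad u_2^{i+1}=u_2^i+\beta_i(x^{i+1})^2,\qquad\nabla_1L_0(x^{i+1},u^{i+1})=0 .$$

The subproblems are strictly convex, so these are the only exact iterates of the untruncated method. The error in $x^i$ is of order $i^{-2}$, and $u^i$ is unbounded.

The usual safeguard [1], which projects $u^i$ onto a box between subproblems, does not help. If the box contains $u^0$ and $(1,p_0)$, the projection can only lower the second component, and a larger $\beta_i$ reproduces the same $x^{i+1}$ and $u^{i+1}$. In contrast, placing a box with these two points in its interior inside the Lagrangian gives (18) for large $\alpha$ and all $\beta_i\ge\alpha$.

Under a constraint qualification, however, the truncation can be dropped.

### 8 COROLLARY

Suppose that $U=U^+\ne\emptyset$ and that some $z$ has $G_jz<0$ for all $j\in I$ (the Mangasarian-Fromovitz condition). Run Algorithm 1 with $B$ equal to the whole nonnegative orthant, with $\|u^0\|\le T$ and $\varepsilon_i\le1$. Then there are $\delta,\bar\alpha,c$, depending on $T$ but not on the penalties, such that for $\alpha_i\ge\bar\alpha$ Step 2 has an exact solution with $x^{i+1}\in N$, and (17), (18) and (19) hold as in Theorem 5 for iterates $x^i\in N$.

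**Proof**

After scaling $z$, there is $\eta>0$ with $g_j(x)+\nabla g_j(x)z\le-\eta$ for all $j$ and all $x$ near $\bar x$. In particular $U$ is bounded.

Consider an untruncated step from $u$ to $(x,v)$ with modulus $\alpha$. Relations (11) and (12) hold with the orthant as $B$, and they give

$$vg(x)=vq\ge\frac\alpha2\|q\|^2+uq\ge-\frac{\|u\|^2}{2\alpha}.$$

Since the tolerance is at most one,

$$\eta\|v\|\le-vg(x)-v\nabla g(x)z\le\frac{\|u\|^2}{2\alpha}+K_0$$

for a fixed constant $K_0$.

Let $C=W$ be a ball about the origin whose radius $T'$ exceeds $T$, $(1+K_0)/\eta$ and $1+\max_{u\in U}\|u\|$. Apply Theorem 5 with $\rho=1$, and enlarge $\bar\alpha$ beyond $T'^2$ and $cR$. By induction every untruncated iterate lies in $C$, so it is also a truncated iterate and obeys the estimates.

Conversely, the exact truncated step supplied by Theorem 5 has $d(v)\le cR/\alpha<1$. So $v$ is interior to $C$, and this is also an untruncated step. $\square$

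Linear independence and second order sufficiency imply the hypotheses of Corollary 8. On the problems considered in [17], therefore, every penalty (6) may be used without truncation. The particular iteration (4) is also covered by our estimates.

### 9 COROLLARY

(Mangasarian's theorem without linear independence) Let $\bar u\in U^+$ be positive on $I$, and take $\bar\alpha,c$ from Theorem 5 for a small cube $C$ about $\bar u$. Let $\theta$ and $\phi$ be continuously differentiable, strictly increasing and zero at $0$, with $\phi(\bar y_j)=\bar u_j$ for all $j$. Let $\alpha>0$ and $\alpha'\ge\bar\alpha$ satisfy $\alpha\phi'(\bar y_j)\ge2\alpha'$ for $j\in I$, and suppose that

$$\alpha(\theta'(s)+\theta'(0))=1\quad\text{for } s=\bar y_j,\ j\in I,\ \text{ and } s=-\alpha g_j(\bar x),\ j\in J. \tag{20}$$

Then there are neighborhoods $X$ of $\bar x$ and $Y$ of $\bar y$ such that, from any $y^0\in Y$, iteration (4) can be continued indefinitely with $x^i\in X$. Every such sequence converges to a point $(\bar x,\hat y)$ with $(\phi(\hat y_j))_j\in U$, and

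$$\|x^i-\bar x,\ y^i-\hat y\|\le(2c/\alpha')^i\quad\text{for all large }i.$$

**Proof**

Fix $\alpha$. Let $(x,y)$ be near $(\bar x,\bar y)$, and let $y^+$ be the update in (4).

For $j\in I$ we have $y_j^+=y_j$ when $t_j=0$, and by (20)

$$\partial y_j^+/\partial t_j=\alpha[\theta'(t_j+y_j)+\theta'(-t_j)]\to1\quad\text{as }(x,y)\to(\bar x,\bar y).$$

For $j\in J$ we have $y_j^+=0$ when $y_j=0$, and

$$\partial y_j^+/\partial y_j=1-\alpha[\theta'(-t_j-y_j)+\theta'(y_j)]\to0 .$$

Hence

$$y_j^+=y_j+t_j+o(|t_j|)\ \text{ on }I,\qquad y_j^+=o(|y_j|)\ \text{ on }J. \tag{21}$$

Define vectors $u,v,u^+,q$ that vanish on $J$ and have the respective components $\phi(y_j)$, $\phi(y_j+t_j)$, $\phi(y_j^+)$, $g_j(x)$ on $I$. On $I$ we have $v_j-u_j=\sigma_jq_j$ with $\alpha'\le\sigma_j\le\beta$, for a fixed $\beta$. So (11) and (12) hold with $\alpha'$ in place of $\alpha$.

The first equation of (4) reads $\nabla_1L_0(x,v)=0$. By (21), $\|u^+-v\|\le\|q\|$ on a small enough neighborhood. At any solution of that equation in this neighborhood, Lemma 4 and (21) therefore give

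$$\|h\|+d(u^+)\le\frac c{\alpha'}d(u),\qquad\|u^+-u\|\le(\beta+1)d(u),\qquad|y_j^+|\le\frac c{\alpha'}|y_j|\ \text{ on }J. \tag{22}$$

To see that a solution exists, define a separable penalty of modulus $\alpha'$ as follows. For $j\in I$ let $\Pi_j'(s)=\phi(y_j+\alpha s)-\phi(y_j)$ on a fixed small interval about $0$, continued with slope $\alpha'$ outside it. For $j\in J$ let $\Pi_j'(s)=\alpha's$.

Theorem 5 supplies an exact step with $\|h\|\le cd(u)/\alpha'$. For $y$ near $\bar y$, formula (8) shows that its multiplier is the vector $v$ above. So the step solves the first equation of (4).

Since $c/\alpha'\le\frac14$, (22) shows that the iterates remain in the neighborhood if $y^0$ is close enough to $\bar y$. It also shows that they converge with errors $O((c/\alpha')^i)$, because $\phi$ has a Lipschitz inverse near $\bar u_j$ for $j\in I$. $\square$

Either normalization of $\theta$ in [17, Theorem 8] implies (20), and linear independence forces $\hat y=\bar y$. Thus (5) is recovered. As in [17], its constant involves the reciprocals of the slopes $\phi'(\bar y_j)$.

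We finally consider convergence to a single multiplier when $U$ is not a point. For arbitrary penalties this can be had from an auxiliary convex problem, which leaves the iterates of Algorithm 1 unchanged.

### 10 COROLLARY

In the setting of (19), put

$$r(x,u)=\|\nabla_1L_0(x,u)\|+\sum_ju_j|g_j(x)| .$$

Let $\tilde u^0=u^0$, and let $\tilde u^{i+1}$ minimize $\|u-\tilde u^i\|+\alpha r(x^{i+1},u)$ over $B$. There is $c'$, independent of $\alpha$ and of the penalties, such that for $\alpha\ge2c'$ the sequence $\tilde u^i$ converges to some $u^\infty\in U$, with $\|\tilde u^i-u^\infty\|\le KD(c'/\alpha)^i$.

**Proof**

Compare $\tilde u^{i+1}$ with the point $\hat u$ that (16) assigns to $\tilde u^i$. Since $r(x^{i+1},\hat u)\le K\|h^{i+1}\|$,

$$\|\tilde u^{i+1}-\tilde u^i\|+\alpha r(x^{i+1},\tilde u^{i+1})\le K\big(d(\tilde u^i)+\alpha\|h^{i+1}\|\big). \tag{23}$$

By (10) it follows that $d(\tilde u^{i+1})\le K_1(d(\tilde u^i)/\alpha+\|h^{i+1}\|)$ for a constant $K_1\ge1$. With $c'=K_1(1+2c)$, induction and (19) give $d(\tilde u^i)\le D(c'/\alpha)^i$. Then (23) gives $\|\tilde u^{i+1}-\tilde u^i\|\le KD(c'/\alpha)^i$, and we sum the geometric series. $\square$

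For separable penalties we can say exactly when the $u^i$ themselves converge at this rate. The condition is Hestenes' quasinormality [12] for the *equations* $g_j(x)=0$, $j\in P$:

$$\begin{gathered}\text{There is no }\mu\ne0\text{, supported in }P\text{ and with }\mu G=0\text{, for which}\\ \text{some sequence }\xi^l\to\bar x\text{ has }\mu_jg_j(\xi^l)>0\text{ whenever }\mu_j\ne0 .\end{gathered} \tag{24}$$

It holds if $U$ is a point or if the $g_j$, $j\in P$, are affine. The sign argument in part (i) below is the one used for scaled projections in [24] and for boundedness of multipliers in [2].

### 11 THEOREM

Let Assumption 2 hold, let $C$ be a box, and consider separable penalties and iterates $x^i\in N$.

(i) If (24) holds and $\delta$ is small enough, then

$$\|u^{i+1}-u^i\|\le K\big(d(u^i)+d(u^{i+1})\big). \tag{25}$$

In the setting of (19), $u^i$ then converges to a point of $U$ with error at most $KD(2c/\alpha)^i$. If moreover $\|u^0-\bar u\|+\sum\varepsilon_i$ is small enough, the truncation never takes effect.

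(ii) If (24) fails, then for every $\alpha\ge\bar\alpha$ and all positive tolerances there is a run, with diagonal quadratic penalties of modulus $\alpha$, in which $u^i$ does not converge at any geometric rate.

**Proof**

(i) By (8), a step from $u$ to $(x,v)$ has $(v_j-u_j)g_j(x)>0$ whenever $v_j\ne u_j$. Also $w=v-u$ satisfies

$$\|wG\|\le\|G\|\big(d(u)+d(v)\big),\qquad|w_j|\le d(u)+d(v)\ \text{ for }j\notin P .$$

If (25) failed for all $\delta$ and $K$, there would be steps with $x^k\to\bar x$, $w^k\ne0$ and $d(u^k)+d(v^k)=o(\|w^k\|)$. Any limit point $\mu$ of $w^k/\|w^k\|$ would then violate (24).

The rate follows from (19) and (25). By (17),

$$\sum d(u^i)\le2d(u^0)+2c\sum\varepsilon_i .$$

So under the last hypothesis (25) keeps $\|u^i-\bar u\|<\rho$, and every $u^i$ is interior to $C$.

(ii) Take $\mu$ and $\xi^l$ violating (24), with $\|\mu\|=1$. Let $u^0\in U$ be interior to $C$ and positive on $P$. Put $s_k=\eta/(k+1)^2$, with $\eta>0$ so small that every point within $2\sum s_k$ of $u^0$ is interior to $C$ and positive on $P$.

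We construct the steps in pairs. Suppose that $u=u^{2k}$ vanishes on $J$, lies within $2\sum_{k'<k}s_{k'}$ of $u^0$, and has $d(u)\le\tau_k$. Here $\tau_k>0$ will be chosen small in terms of $s_k$ and $\varepsilon_{2k}$. These conditions hold for $k=0$.

For the first step take $x=\xi^l$ and $\Pi(q)=\frac12\sum a_jq_j^2$, where

$$a_j=s_k\mu_j/g_j(\xi^l)\ \text{ if }\mu_j\ne0,\qquad a_j=\alpha\ \text{ otherwise}.$$

For large $l$ all $a_j\ge\alpha$. The new multiplier $v$ agrees with $u+s_k\mu$ on the support of $\mu$, vanishes on $J$, and tends to $u+s_k\mu$ as $l\to\infty$. Hence $\nabla_1L_0(\xi^l,v)$ tends to $\nabla_1L_0(\bar x,u)$, whose norm is at most $\|G\|\tau_k$. For small $\tau_k$ and large $l$ the tolerance is therefore met, and with (10) we get

$$s_k\le\|v-u\|\le\tfrac32s_k,\qquad d(v)\le s_k/2c .$$

Set $u^{2k+1}=v$.

For the second step solve exactly with $\Pi=\frac A2\|\cdot\|^2$, where $A\ge\alpha$. In this case $u^{2k+2}-v=Aq$, so (13) gives

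$$\|u^{2k+2}-v\|\le s_k/2,\qquad d(u^{2k+2})\le s_k/2A .$$

The last bound is below $\tau_{k+1}$ for large $A$. By (8), $u^{2k+2}$ vanishes on $J$, so the construction continues.

Thus $\|u^{2k+1}-u^{2k}\|\ge\eta/(k+1)^2$ for all $k$, which excludes a geometric rate. $\square$

Two limitations remain. The function (7) is in general not twice differentiable, so the request in [17] for a Lagrangian with a globally differentiable gradient is not addressed here. Also, the converses in Theorems 6 and 11 use positive, although arbitrarily small, tolerances. The latter suggests a question for further study.

### 12 PROPOSAL

Find a verifiable condition on $f$ and $g$ that replaces (24) in Theorem 11 when every subproblem is solved exactly.
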